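# Can Linear Transformers Cost More Than Standard Ones?

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear attention is meant to save computation by replacing a Transformer's growing cache with a state of fixed size. Yang et al. (2024) showed that the saving disappears on dynamic programming (DP): for a chain of thought of length $L$, the hidden dimension must grow like $\sqrt L$, and the cost returns to $L^2$. Their argument counts memory, so it can establish a tie with standard attention but never a loss. We prove a polynomial loss. On $K$ copies of a simple DP problem run side by side, a standard Transformer needs hidden dimension $O(K)$ and cost $O(KL^2)$. For a constant-depth Linear Transformer, the optimal hidden dimension over all head counts is $\Theta(K\sqrt L)$ and the cost is $\Theta(K^2L^2)$, although dimension $\sqrt{KL}$ would hold the whole input. The lower bound is unconditional, holds on random integer inputs of $O(\log L)$ bits, and allows exact real arithmetic. A second bound gives a polynomial gap at every depth, on binary inputs and with arbitrary feed-forward layers. Both bounds assume that attention is evaluated accurately, and we show that the second fails without this assumption.

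## 1 Introduction

**Table 1.** Resources for $K$ parallel DP instances, where $K<L/2$. The depth $M$ is constant except in the last row.

| Architecture | Hidden dimension | Complexity |
|---|---|---|
| Standard Transformer | $O(K)$ | $O(KL^2)$ |
| Linear Transformer, by counting memory | $\tilde\Omega(\sqrt{KL})$ | $\tilde\Omega(KL^2)$ |
| Linear Transformer (Corollary 4.3) | $\Theta(K\sqrt L)$ | $\Theta(K^2L^2)$ |
| Linear Transformer, any depth, binary inputs (Section 5.1) | $\tilde\Omega(KL^{1/3}/M)$ | $\tilde\Omega(K^2L^{4/3})$ |

Self-attention takes time quadratic in the sequence length $L$. The Linear Transformer (Katharopoulos et al., 2020) takes linear time, provided its hidden dimension $D$ stays fixed. Whether it saves computation on a task therefore depends on how large the task forces $D$ to be.

Yang et al. (2024) studied this question for reasoning tasks, modeled as DP problems following Feng et al. (2023). They proved that a Linear Transformer needs $D=\tilde\Omega(\sqrt L)$, because its state has $O(D^2)$ entries and must retain the input. They matched this with a construction that spends one head of dimension $O(\sqrt L)$ on each value that a step looks up. With a constant number of lookups per step, both architectures then cost $\tilde\Theta(L^2)$.

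Counting memory cannot go further. A standard Transformer touches its entire context at every step, and a state as large as the context passes every memory test. Yet in the arithmetic experiments of Yang et al., the Linear Transformer needed about sixteen times as many operations as the standard one. This leads us to ask whether linear attention can be asymptotically more expensive.

We show that it can. Consider $K$ independent instances of a DP problem, sharing the same positions. The construction of Yang et al. uses dimension $O(K\sqrt L)$, while their lower bound gives only $\tilde\Omega(\sqrt{KL})$. We prove that the construction is optimal up to a constant factor, however the dimension is divided into heads. The Linear Transformer is thus $K$ times as expensive as the standard one. For $K=\Theta(L)$, the costs are $\Theta(L^4)$ and $O(L^3)$.

The obstruction lies in reading the state. Each head accesses its state through a single matrix–vector product. Many small heads store little, and a few large heads cannot address many entries independently. We make this precise in two steps. First, a constant-depth model that is correct on a large enough range of integers must have nearly correct derivatives. Second, the minors of its Jacobians form a matrix of low rank.

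We then consider larger depth, binary inputs and rounding. A combinatorial argument preserves a polynomial gap as long as the sums inside attention are exact. An example shows that this condition is needed.

**Notations.** We write $[n]=\{1,\dots,n\}$, $x[h]$ for a coordinate of $x$, and $\mathbb I[\cdot]$ for an indicator. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. A tilde hides powers of $\log L$.

## 2 Related Work

**Memory bounds.** Yang et al. (2024) is the closest earlier work. State-size bounds are also known for recall, copying and indexing (Arora et al., 2024; Jelassi et al., 2024; Bhattamishra et al., 2024; Wen et al., 2025). Ye et al. (2026) extend the multi-layer method of Chen et al. (2025) to hybrid models, treating a linear layer as a message the size of its state. These arguments stop once the state can hold the input. Empirically, Lindqvist and Orvieto (2026) find that recall of one key at a time is governed mainly by state size. Our results show that state size does not govern simultaneous lookups.

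**Heads and features.** Amsel et al. (2024) and Yu et al. (2025) study the rank and number of softmax heads. Opazo (2026) proves that a nonnegative kernel head with restricted readout can need exponentially many features on three tokens. That bound is not a memory bound either. However, a full Linear Transformer can gather so short an input into one position and process it with feed-forward layers. Our bounds apply to full models with many layers and heads.

**Running time.** Alman and Yu (2025) give conditional quadratic lower bounds for all alternatives to attention. Saha et al. (2026) prove direct-sum theorems for the time needed to evaluate a softmax Transformer. We are not aware of an earlier unconditional result showing that multi-layer Linear Transformers need polynomially more computation than standard ones.

**Techniques.** Jacobians were used to bound information transfer by Abelson (1980). Our count of polynomial pieces along a line follows Telgarsky (2016). Our rank argument is a determinant version of the dimension arguments of Shoup and Smolensky (1991) and Raz (2010), made robust by the trace–rank inequality (see Alon, 2009).

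Section 5.1 combines the focus on recent updates of Fredman and Saks (1989) with asymmetric communication (Miltersen et al., 1998). It uses a known direct product property of indexing (Ben-Aroya et al., 2008), which we derive by repeating challenges as in Chung et al. (2020). Section 5.2 uses batch codes from expanders (Ishai et al., 2004). The effect of rounding on expressiveness has been noted before (Foerster, 2017; Nowak et al., 2026).

## 3 Linear Transformers

We use the architectures and cost measure of Yang et al. (2024). Tokens $o_t$ are integer vectors. Position $t$ starts from $x_t=W_{\rm in}o_t+p_t\in\mathbb R^D$, where $p_t$ is a learnable positional embedding. Each of $M$ blocks then performs
$$
z_t=x_t+\sum_{\text{heads}}W_O^\top\,\mathrm{head}_t,\qquad x_t\leftarrow z_t+W_2\,\mathrm{GeLU}(W_1z_t),
$$
with $W_1,W_2\in\mathbb R^{D\times D}$. The second map is the feed-forward network (FFN). The next token is $W_{\rm out}x_t$, rounded to the nearest integers.

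A block has $H\le D$ heads of dimension $d=\lceil D/H\rceil$. Each head has its own $W_O$, computes $q_t,k_t,v_t\in\mathbb R^d$ linearly from $x_t$, and returns
$$
\mathrm{head}_t=\frac{\sum_{j\le t}\kappa(q_t,k_j)\,v_j}{\sum_{j\le t}\kappa(q_t,k_j)}.\tag{1}
$$

**Standard Transformer.** Here $\kappa(q,k)=\exp(q^\top k)$, and the complexity is $\Theta(M(L^2D+LD^2))$.

**Linear Transformer.** Here $\kappa(q,k)=\phi(q)^\top\phi(k)$ with $\phi=\mathrm{elu}+1$. That is, $\phi(x)=e^x$ for $x\le0$ and $\phi(x)=1+x$ otherwise. The numerator and denominator of (1) are the entries of $S_t^\top\phi(q_t)$, where the *state* is
$$
S_t=\sum_{j\le t}\phi(k_j)\,(v_j^\top,1)\in\mathbb R^{d\times(d+1)}.
$$
The complexity is $\Theta(MLD^2)$. The number of scalars that one position reads from all states is
$$
\beta=MH(d+1)\le 3MD.\tag{2}
$$

**Precision.** In Section 4 these formulas are evaluated over the reals. Call a finite-precision implementation *faithful* if its output, before the final rounding, is within $1/2$ of the exact output. Our lower bound covers faithful implementations at every precision. The log-precision constructions of Feng et al. and Yang et al. are of this kind: they are designed in exact arithmetic and then given enough bits.

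## 4 The Cost of Linear Transformers on Parallel Tasks

### 4.1 Problem formulation

One instance of our task is to copy a list cyclically from a given offset. The task $\mathsf{Rot}(n,K,U)$ consists of $K$ instances, which we call *lanes*.

The input is a table $s=(s_1,\dots,s_n)$ with $s_j\in[U]^K$, together with an initial DP state $i_0\in[n]^K$. The DP state $i_t$ is obtained from $i_{t-1}$ by adding one to each coordinate, with $n$ wrapping around to $1$. The DP value is given by
$$
\mathsf{dp}(i)[h]=s_{i[h]}[h],\qquad h\in[K].
$$

**Output format.** Each token has an input field, a DP-state field and a value field. The full sequence is
$$
\underbrace{(s_1,0,0)\ \cdots\ (s_n,0,0)\ \ (0,i_0,0)}_{\text{prompt}}\quad(0,i_1,\mathsf{dp}(i_1))\ \cdots\ (0,i_n,\mathsf{dp}(i_n)),
$$
so $L=2n+1$. This follows the format of Yang et al. with three changes: the separator carries the initial DP state, the fields have $K$ coordinates, and there is no final-answer token. The number of heads may grow with $K$ in both architectures. Throughout, $K\le n$, and for convenience $n$ is a perfect square.

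### 4.2 Main results

We start with the upper bounds, which give each lane its own head.

**Proposition 4.1.** *Let $U$ be polynomial in $n$. Then $\mathsf{Rot}(n,K,U)$ is solved by a standard Transformer with $M=2$ and $D=O(K)$, and by a Linear Transformer with $M=4$ and $D=O(K\sqrt L)$. Both have $K$ heads, polynomially bounded parameters, and faithful log-precision implementations.*

The constructions adapt those of Feng et al. and Yang et al. and are given in Appendix B.1.

**Can the lanes share their heads?** The table has $Kn$ entries, so counting memory gives only $D=\tilde\Omega(\sqrt{KL})$. A single head of about that dimension can store the table, and it would cost no more than standard attention. Our main theorem shows that such a model almost never gets its first token right.

**Theorem 4.2.** *For every depth $M$ there is a constant $C$ such that the following holds for all sufficiently large $n$, all $K\le n$, and all $n^C\le U\le2^n$. Take any Linear Transformer with depth $M$, hidden dimension $D$, any number of heads, and real parameters of magnitude at most $2^n$. Let $F\in\mathbb R^K$ be the value field of its output at position $n+1$, before rounding. For uniformly random $s$ and $i_0$,*
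$$
\Pr\big[\,\|F-\mathsf{dp}(i_1)\|_\infty\le1\,\big]\le\left(\frac{24MD}{K\sqrt n}\right)^{2K}+\frac1n .
$$

If a faithful implementation outputs the right token, then the exact output is within $1$ of it. Together with Proposition 4.1, this gives a tight direct-sum theorem.

**Corollary 4.3.** *Fix $M\ge4$ and let $U=n^C$ for a sufficiently large integer $C$. The least hidden dimension of a depth-$M$ Linear Transformer as in Theorem 4.2 that solves $\mathsf{Rot}(n,K,U)$ is $\Theta(K\sqrt L)$. Its complexity is $\Theta(K^2L^2)$, against $O(KL^2)$ for the standard Transformer. The same holds if only $1\%$ of the inputs must be solved.*

The states of such a model have $\Omega(K^2L/H)$ entries in total. With $H\ll K$ heads, they must therefore exceed the entire input by a factor of order $K/H$. With $H=K$ heads, they can be as small as the input, but the projections and FFNs then cost $\Omega(K^2L)$ per token.

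The proof is in Appendix B.2. For an address vector $a=i_1$, the correct output is a linear function $E_as$ of the table. Along any coordinate line, a constant-depth model is extremely close to a function that oscillates only polynomially often. If it agrees with $E_as$ at many more integers than that, its Jacobian is close to $E_a$ at most of them.

Now fix the table. Each Jacobian factors through the $\beta$ numbers read from the states, and its $K\times K$ minors depend on the queries through polynomials of degree $K$. The resulting matrix of minors has rank at most $(O(\beta)/K)^{2K}$. Correct Jacobians for all $n^K$ address vectors would make it the identity, which forces $\beta=\Omega(K\sqrt n)$.

This argument hardly depends on how the states are written, so it extends to forget gates and delta-rule updates.

**Proposition 4.4.** *Theorem 4.2 also holds for heads that update $S_t=A_tS_{t-1}+k_tv_t^\top\in\mathbb R^{d\times d}$ from $S_0=0$ and return $S_t^\top q_t$. Here $A_t,q_t,k_t,v_t$ may be computed from $x_t$ by a fixed number of polynomial-size layers of affine maps, products, GeLUs and sigmoids. The constant $C$ may depend on this number and size bound.*

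## 5 Can Depth or Rounding Close the Gap?

In Theorem 4.2 the range $U$ depends on the depth, and rounding may not do useful work. We now examine both restrictions.

### 5.1 A gap at every depth

We allow arbitrary computation within a position and constrain only the attention.

**Definition 5.1.** A *free Linear Transformer* has $M$ layers of $H\le D$ heads, with $d=\lceil D/H\rceil$.

- The vectors $q_t,k_t\in\mathbb R^d$ and $v_t\in\mathbb R^{d+1}$ of a head are arbitrary functions of $t$, the token $o_t$, and the outputs of earlier layers at position $t$. Their entries are multiples of $2^{-p}$ in $[-2^p,2^p]$, where $p=O(\log L)$.
- The head computes $S_t=S_{t-1}+k_tv_t^\top$ from $S_0=0$ and outputs $S_t^\top q_t$, both exactly.
- The next token is an arbitrary function of $t$, $o_t$, and all head outputs at position $t$.

Exact evaluation here needs only $O(\log L)$ bits per number. The definition includes every fixed-point, log-precision Linear Transformer with exact attention sums, whatever its feature map, FFNs, normalization, or rounding elsewhere.

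**Theorem 5.2.** *A free Linear Transformer of any depth and with any number of heads solves $\mathsf{Rot}(n,K,2)$ only if*
$$
MD=\Omega\!\left(\frac{KL^{1/3}}{\log L}\right).
$$

The proof, in Appendix C.1, separates two cases. With many heads, the states are too small for the table. With few heads, the attention scores on the most recent tokens carry too few bits to select $K$ entries among them.

In an actual log-precision Transformer we also have $D=\tilde\Omega(K)$, since the last embedding determines $K$ output bits. With exact attention sums, its complexity is therefore $\tilde\Omega(K^2L^{4/3})$ at every depth. For $K=n$ this is $\tilde\Omega(L^{10/3})$, against $O(L^3)$ for the standard Transformer.

### 5.2 Truncation inside attention changes the answer

A truncated product can act as a comparison. This lets each row of the state select its own column, which an exact matrix–vector product cannot do.

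**Proposition 5.3.** *Modify Definition 5.1 so that each scalar product of two entries in $k_tv_t^\top$ and $S_t^\top q_t$ is rounded down to a multiple of $2^{-p}$ before it is added. Then one layer with one head and $D=O(\sqrt{KL}\log L)$ solves $\mathsf{Rot}(n,K,2)$.*

The proof is in Appendix C.2. For $K=n$ the dimension is $\tilde O(L)$, whereas Theorem 5.2 requires $\tilde\Omega(L^{4/3})$. Exactness therefore cannot be dropped from that theorem.

## 6 Limitations & Conclusion

**Limitations.** The gap requires tokens with many coordinates and a prescribed output format. Like Yang et al., we charge for dense layers. An implementation that exploits the block-diagonal weights of Proposition 4.1 would cost $O(KL^2)$, although the bound on its hidden dimension would still apply. For binary inputs, the exponent of $L$ in the optimal dimension at constant depth remains between $1/3$ and $1/2$. Neither lower bound covers models that rely on truncation inside attention, and we have not realized Proposition 5.3 with GeLU FFNs of the same width. We report no experiments.

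**Conclusion.** The tie between linear and standard attention on DP problems depends on each step making only a few lookups. With $K$ independent lookups per step, one head of dimension $\Theta(\sqrt L)$ per lookup is optimal, and the Linear Transformer costs a factor of order $K$ more. State size alone therefore does not determine what these models can retrieve.

## A Technical Lemmas

### A.1 Lemmas for derivatives

Here and in Appendices B.2 and B.3, $n$ is large and $\mathrm{poly}(n)$ denotes a bound $n^c$ with $c$ depending only on the depth. In particular, $c$ does not depend on $U$.

Let $\psi=\ln\phi$, so that $\psi(x)=x$ for $x\le0$ and $\psi(x)=\ln(1+x)$ otherwise. Its derivative is bounded and $1$-Lipschitz. Call a map between spaces of dimension $\mathrm{poly}(n)$ *elementary* if it is one of the following:

1. a polynomial map of degree $\mathrm{poly}(n)$ whose coefficients have absolute sum at most $2^{\mathrm{poly}(n)}$;
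2. GeLU or $\psi$ applied to some coordinates, with the others unchanged;
3. softmax applied to disjoint groups of coordinates, with the others unchanged.

**Lemma A.1.** *For $P\ge3$, each of the following is within $2^{-P}$ of a piecewise polynomial with $O(P)$ pieces and degree $O(P)$: GeLU on $\mathbb R$, the function $\min(e^x,2^P)$ on $\mathbb R$, the function $\psi$ on $(-\infty,2^P]$, and $1/x$ on $[1/2,2^P]$.*

*Proof.* For $\ln(1+x)$ and $1/x$, split the range of $1+x$ and of $x$, respectively, into dyadic intervals. On each interval, the Taylor series at the midpoint converges geometrically with ratio $1/3$.

For the clipped exponential, use $0$ below $-P$ and $2^P$ above $P\ln2$. In between, the Taylor polynomial with $r$ terms has error at most $e^PP^r/r!$, so $r=O(P)$ suffices.

GeLU is $x$ times the Gaussian distribution function, and it differs from ReLU by at most $e^{-x^2/2}$. This handles $|x|>\sqrt{2P}$. On the remaining interval, integrate a Taylor polynomial of $e^{-x^2/2}$ of degree $O(P)$. ∎

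**Lemma A.2.** *Let $f:[0,2^n+1]\to\mathbb R$ be a composition of $O(M)$ elementary maps. Then $f'$ exists and is $2^{\mathrm{poly}(n)}$-Lipschitz. For every $\epsilon\ge2^{-\mathrm{poly}(n)}$, the function $f$ is within $\epsilon$ of a piecewise polynomial with $\mathrm{poly}(n)$ pieces and degree $\mathrm{poly}(n)$.*

*Proof.* On a box of radius $2^{\mathrm{poly}(n)}$, an elementary map is continuously differentiable. Its values, its derivative, and the Lipschitz constant of its derivative are all at most $2^{\mathrm{poly}(n)}$. These bounds survive a constant number of compositions, which proves the first claim.

Call a curve *simple* if it is piecewise polynomial with $\mathrm{poly}(n)$ pieces and degree $\mathrm{poly}(n)$. Pieces may be single points, and continuity is not required. Polynomial maps of type 1 preserve simplicity. So does applying an approximant from Lemma A.1, with $P=\mathrm{poly}(n)$, to any set of coordinates: cut each piece wherever a nonconstant coordinate equals a breakpoint. This handles maps of type 2 with error $2^{-P}$.

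For a softmax on at most $2^P$ coordinates, write its $i$-th entry as $1/\sum_je^{x_j-x_i}$. Clip each exponential at $2^{3P}$. This changes the entry by at most $2^{-3P}$, because if any term is clipped, both versions lie in $[0,2^{-3P}]$. The clipped sum is at least $1$.

Approximate each clipped exponential within $2^{-3P}$. The sum then changes by at most $2^{-2P}$ and lies in $[1/2,2^{5P}]$, where $1/x$ is $4$-Lipschitz. Approximating $1/x$ within $2^{-5P}$ gives total error at most $2^{-P}$. Each of these steps preserves simplicity.

Now replace the maps in $f$ one after another. Each stage multiplies the accumulated error by at most $2^{\mathrm{poly}(n)}$, independently of $P$, and adds at most $2^{-P}$. A large enough $P=\mathrm{poly}(n)$ keeps every error below $\min(1,\epsilon)$ and every argument within the domains of Lemma A.1. ∎

**Lemma A.3.** *For $f$ as in Lemma A.2, at most $\mathrm{poly}(n)$ integers $t\in[2^n]$ satisfy both $|f(t)|\le1$ and $|f'(t)|>1/(3n^2)$.*

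*Proof.* Let $1\le\Lambda\le2^{\mathrm{poly}(n)}$ be a Lipschitz constant of $f'$. Put
$$
\delta=\frac1{9n^2},\qquad\eta=\frac\delta\Lambda,\qquad\epsilon=\frac{\delta\eta}2,
$$
and let $\tilde f$ be the approximant from Lemma A.2. Cut its pieces further at the isolated roots of $\tilde f'\pm\delta$. This leaves $\mathrm{poly}(n)$ cut points, which we discard, and $\mathrm{poly}(n)$ open intervals. On each interval, either $\tilde f$ is monotone with $|\tilde f'|>\delta$, or $|\tilde f'|\le\delta$ throughout.

In the first case, $|f(t)|\le1$ implies $|\tilde f(t)|\le2$, which holds for at most $4/\delta+1$ integers of the interval.

In the second case, discard the largest integer of the interval. For every other integer $t$ in it, the segment $[t,t+\eta]$ lies in the interval, so
$$
|f'(t)|\le\frac{|f(t+\eta)-f(t)|}{\eta}+\Lambda\eta\le\delta+\frac{2\epsilon}\eta+\delta=\frac1{3n^2}.
$$
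Summing over the intervals proves the claim. ∎

### A.2 Lemmas for Linear Transformer

View the table as a vector $s\in\mathbb R^{nK}$. For $a\in[n]^K$, let $E_a$ be the $K\times nK$ matrix with $(E_as)[h]=s_{a[h]}[h]$. Its rows are distinct standard basis vectors. Let $F_a(s)$ be the output $F$ of Theorem 4.2 when $i_1=a$, and let $J_a(s)$ be its Jacobian with respect to $s$.

**Lemma A.4.** *Fix $s$. There is a linear map $T:\mathbb R^{MHd}\to\mathbb R^{\beta\times nK}$, independent of $a$, such that for every $a$,*
$$
J_a(s)=R_a\,T(u_a)\qquad\text{for some }R_a\in\mathbb R^{K\times\beta}\text{ and }u_a\in\mathbb R^{MHd}.
$$

*Proof.* Index all $MH$ heads by $g$, and let $S_g(s)$ be the state of head $g$ after position $n$. By causality it does not depend on $a$. For $u=(u_g)_g$, let $T(u)$ be the Jacobian at $s$ of the map
$$
s'\mapsto\big(S_g(s')^\top u_g\big)_g,
$$
with $u$ held fixed. This is linear in $u$. Let $u_a=(\phi(q_g))_g$ consist of the actual query features at position $n+1$ on input $(s,a)$.

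We show by induction over the computation that every scalar computed at position $n+1$ has its gradient in the row space of $T(u_a)$. The initial embedding has gradient zero. By the chain rule, differentiable operations within the position preserve the property. These include adding the position's own term to the sums in (1) and dividing by the denominator.

The only other operation is the product $S_g^\top\phi(q_g)$. Its Jacobian is block $g$ of $T(u_a)$, plus $S_g^\top$ times the Jacobian of $\phi(q_g)$. The rows of the second term lie in the row space by induction. ∎

**Lemma A.5.** *For every $s$, the set $\mathcal A=\{a\in[n]^K:\|J_a(s)-E_a\|\le1/3\}$ has size at most $(8\beta/K)^{2K}$.*

*Proof.* Assume that $\mathcal A$ is nonempty. Then some $J_a$ has rank $K$, so $K\le\beta$ by Lemma A.4. Define the $\mathcal A\times\mathcal A$ matrix
$$
Z_{a,a'}=\det\big(J_aE_{a'}^\top\big).
$$

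*The rank is small.* By Lemma A.4 and the Cauchy–Binet formula,
$$
Z_{a,a'}=\sum_{I\subseteq[\beta],\,|I|=K}\det\big(R_a[:,I]\big)\,\det\big(T(u_a)[I,:]\,E_{a'}^\top\big).
$$
The second determinant is a homogeneous polynomial of degree $K$ in $u_a$, and its coefficients depend only on $I$ and $a'$. As $u_a$ has at most $\beta$ entries, there are at most $\binom{\beta+K-1}K\le\binom{2\beta}K$ monomials. Each pair of a set $I$ and a monomial contributes a function of $a$ times a function of $a'$. Hence
$$
\operatorname{rank}Z\le\binom\beta K\binom{2\beta}K\le\left(\frac{2e^2\beta^2}{K^2}\right)^K.
$$

*The rank is large.* For $a\in\mathcal A$, the matrix $J_aE_a^\top$ is within $1/3$ of the identity. Its determinant is therefore positive, and $Z_{a,a}\ge(2/3)^K$. The entries in row $a$ of $Z$ are, up to sign, minors of $J_a$ on distinct column sets. By Cauchy–Binet again,
$$
\sum_{a'}Z_{a,a'}^2\le\det(J_aJ_a^\top)\le(4/3)^{2K}.
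$$
The trace is at most the sum of the singular values, so $(\operatorname{tr}Z)^2\le\operatorname{rank}Z\cdot\|Z\|_F^2$. This gives
$$
\operatorname{rank}Z\ge\frac{|\mathcal A|^2(2/3)^{2K}}{|\mathcal A|\,(4/3)^{2K}}=\frac{|\mathcal A|}{4^K}.
$$
The lemma follows from the two bounds and $8e^2<64$. ∎

## B Proofs of the theorems in Section 4

### B.1 Proof of Proposition 4.1

It suffices to treat $K=1$ with one head. For general $K$, place $K$ copies of the model in disjoint coordinates, each with its own head.

We first use ReLU activations. A constant coordinate supplies biases, new quantities are written to fresh coordinates, and unused sublayers have zero weights. In both models, the first FFN computes the next address from the DP-state field $i$:
$$
a=\mathrm{ReLU}(i+1)-n\,\mathrm{ReLU}(i-n+1).
$$
It remains to compute $s_a$ at positions after $n$. The map $W_{\rm out}$ then returns $(0,a,s_a)$. Let $\mu$ be a large multiple of $\log n$.

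**Standard Transformer.** The positional embedding supplies $(j,j^2)$. In block 2, use the query $\mu(2a,-1)$, the key $(j,j^2)$, and the input field as the value. The score is $\mu(a^2-(a-j)^2)$, so the head returns $s_a$ with error at most $LUe^{-\mu}$.

**Linear Transformer.** Let $w=\sqrt n$, and write $j=(\mathrm{row}(j)-1)w+\mathrm{col}(j)$ with both indices in $[w]$. The positional embedding supplies the one-hot vectors $e_{\mathrm{row}(j)}$ and $e_{\mathrm{col}(j)}$ for $j\le n$, and zero vectors afterwards.

*Block 1* also computes $v_j=s_je_{\mathrm{col}(j)}$, through $v_j[c]=\mathrm{ReLU}(s_j-U+Ue_{\mathrm{col}(j)}[c])$.

*Blocks 2 and 3* compute $e_{\mathrm{row}(a)}$ and $e_{\mathrm{col}(a)}$. On integers, $\mathbb I[x\ge1]=\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1)$, so the indicator of an interval takes four units. This gives $e_{\mathrm{row}(a)}$ from $a$. It then gives $e_{\mathrm{col}(a)}$ from $\mathrm{col}(a)$, which is linear in $a$ and $e_{\mathrm{row}(a)}$.

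*Block 4* uses the query $\mu(e_{\mathrm{row}(a)}-\mathbf1)$, the key $\mu(e_{\mathrm{row}(j)}-\mathbf1)$, and the value $v_j$. Up to an error of $we^{-\mu}$, the kernel is $1$ on the $w$ table positions in the row of $a$ and $0$ elsewhere. If $z$ is the head's output, then $wz$ approximates that row of the table. The FFN returns
$$
\sum_c\mathrm{ReLU}\big(wz[c]-2U+2Ue_{\mathrm{col}(a)}[c]\big),
$$
which is within $n^{O(1)}e^{-\mu}$ of $s_a$. The dimension used is $O(w)$.

Finally, replace $\mathrm{ReLU}(x)$ by $\mathrm{GeLU}(\lambda x)/\lambda$, which differs from it by at most $1/\lambda$. All layers have polynomial Lipschitz constants on the relevant range. A polynomial $\lambda$ and $O(\log L)$ bits of precision therefore keep the total error below $1/4$. Each token is rounded, so errors do not accumulate across steps. ∎

### B.2 Proof of Theorem 4.2

We may assume $D\le K\sqrt n\le n^2$, since otherwise the claimed bound exceeds $1$.

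**The model is a composition of elementary maps.** A linear attention head can be written as
$$
\mathrm{head}_t=\sum_{j\le t,\ c\in[d]}\pi_{j,c}\,v_j,\qquad\pi=\operatorname{softmax}_{(j,c)}\big(\psi(q_t[c])+\psi(k_j[c])\big).
$$
A block, acting on all $n+1$ positions together, is thus a composition of a constant number of elementary maps. Hence $F_a$ is a composition of $O(M)$ of them.

**Correct Jacobians are rare.** The vector $a=i_1$ is uniform on $[n]^K$ and independent of $s$. By Lemma A.5 and (2),
$$
\Pr\big[\|J_a(s)-E_a\|\le1/3\big]\le\frac{(8\beta/K)^{2K}}{n^K}\le\left(\frac{24MD}{K\sqrt n}\right)^{2K}.\tag{3}
$$

**Correct outputs with incorrect Jacobians are rare.** Suppose that $\|F_a(s)-E_as\|_\infty\le1$ but $\|J_a(s)-E_a\|>1/3$. The matrix $J_a(s)-E_a$ has $K^2n\le n^3$ entries. Its Frobenius norm exceeds $1/3$, so some entry exceeds $1/(3n^2)$ in magnitude.

Fix the row $h$ and the column $\xi$ of such an entry. Condition on $a$ and on all table entries other than the $\xi$-th, whose value we call $t$. Put
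$$
f(t)=\big(F_a(s)-E_as\big)[h].
$$
The fixed entries are constants of magnitude at most $2^n$, so Lemma A.3 applies to $f$. Since $t$ is uniform on $[U]$, the probability that $|f(t)|\le1$ and $|f'(t)|>1/(3n^2)$ is at most $\mathrm{poly}(n)/U$.

A union bound over $(h,\xi)$ gives total probability at most $n^3\,\mathrm{poly}(n)/U$. This is at most $1/n$ when $C$ is large enough in terms of $M$. Adding (3) completes the proof. ∎

### B.3 Proof of Proposition 4.4

A sigmoid is one entry of a two-coordinate softmax. For $t\le n+1$, the output $S_t^\top q_t$ is a polynomial of degree $O(n)$ in the entries of the $A_j,k_j,v_j$ and $q_t$. Each coordinate is a sum of at most $(n+1)d^{\,n+1}$ monomials with coefficient $1$. The model is therefore still a composition of a constant number of elementary maps.

At position $n+1$,
$$
S_{n+1}^\top q_{n+1}=S_n^\top\big(A_{n+1}^\top q_{n+1}\big)+\big(k_{n+1}^\top q_{n+1}\big)v_{n+1}.
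$$
So Lemma A.4 holds with $A_{n+1}^\top q_{n+1}$ in place of $\phi(q_{n+1})$, after padding $T$ with zero rows. The rest of the proof is unchanged. ∎

## C Proofs of the theorems in Section 5

In this appendix we identify the alphabet $[2]$ with $\{0,1\}$.

### C.1 Proof of Theorem 5.2

We may assume $D\le n^2$. Let $G=MH$, so that $\beta=G(d+1)$. Up to position $n+1$, every state entry, score $q^\top k$, and head output is a multiple of $2^{-3p}$ of magnitude at most $(n+1)d\,2^{3p}$. Each therefore takes at most $2^b$ values, for some $b=O(\log L)$.

**Step 1: memory.** The states after position $n$ determine the table, because any entry can be requested. Hence $Gd(d+1)b\ge Kn$, and so
$$
\beta^2b\ge GKn.\tag{4}
$$
For fixed $i_0$, the head outputs at position $n+1$ determine $K$ arbitrary bits. Hence $\beta b\ge K$.

**Step 2: recent tokens.** We claim that for every $r\in[n]$,
$$
Grb+\frac{2\beta b}r\ge0.4K.\tag{5}
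$$
Let $W$ be the last $r$ positions of the table, and fix the tokens before $W$. Draw the remaining entries $y\in\{0,1\}^{W\times K}$ and the address vector $a=i_1\in W^K$ uniformly. Write $y_a$ for the $K$ requested bits. For an array of scores $\omega=(\omega_{g,j})$, indexed by heads $g$ and positions $j\in W$, define
$$
\mathrm{msg}(y,\omega)=\Big(\sum_{j\in W}\omega_{g,j}\,v_{g,j}(y)\Big)_g .
$$
By causality, the values $v_{g,j}$ do not depend on $a$.

Suppose that $\omega$ holds the true scores $q_{g,n+1}^\top k_{g,j}$. The output of head $g$ at position $n+1$ is then the sum of three terms: the contribution of the fixed tokens, block $g$ of $\mathrm{msg}(y,\omega)$, and the position's own term. The first and third are determined by $a$ and the outputs of earlier layers. By induction over the layers, there is a fixed function $\mathrm{Dec}$ such that
$$
\mathrm{Dec}\big(a,\mathrm{msg}(y,\omega)\big)=y_a\tag{6}
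$$
whenever $\omega$ holds the true scores. Extend $\mathrm{Dec}$ arbitrarily to other arguments.

There are at most $2^{Grb}$ possible score arrays. Some fixed $\omega$ therefore satisfies (6) with probability $\epsilon\ge2^{-Grb}$ over $(y,a)$. For this $\omega$, the message depends only on $y$ and takes at most $2^{\beta b}$ values.

Draw $\ell=\lceil r/2\rceil$ independent address vectors for the same $y$. By Jensen's inequality, (6) holds for all of them with probability at least $\epsilon^\ell$. Let $X$ be the number of distinct table entries they request. For a fixed message and fixed addresses, all answers are correct with probability at most $2^{-X}$ over $y$.

Each of the $K\ell$ requests hits a new entry with conditional probability at least $1-(\ell-1)/r\ge1/2$. Thus $\mathbb E[2^{-X}]\le(3/4)^{K\ell}$, and a union bound over messages gives
$$
\epsilon^\ell\le2^{\beta b}(3/4)^{K\ell}.
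$$
Taking logarithms and using $\log_2(4/3)>0.4$ proves (5).

**Step 3: combining the bounds.** Put $r=\lceil10\beta b/K\rceil$. Since $\beta b\ge K$, we have $r\le11\beta b/K$. If $r>n$, then $\beta b>Kn/10$. Otherwise (5) gives $Grb\ge0.2K$, and hence
$$
G\beta b^2\ge K^2/55.
$$
Multiplying this by (4) cancels $G$ and yields $(\beta b)^3\ge K^3n/55$. In both cases $\beta b\ge Kn^{1/3}/10$. By (2), $MD\ge Kn^{1/3}/(30b)$. ∎

### C.2 Proof of Proposition 5.3

**Layout.** Put $m=2\lceil\sqrt{Kn}\rceil\ge2K$ and $\Delta=\lceil\log_2(4Knm)\rceil$. The state uses $m$ rows and $K\Delta\lceil n/m\rceil$ columns, so $d=O(\sqrt{Kn}\log n)$ suffices. We store $\Delta$ copies of each bit $s_j[h]$. Copy $\nu$ goes to the column labeled $(h,\nu,\lceil j/m\rceil)$ and to the row
$$
\rho_{h,\nu}(j)=1+\big((j+\tau_{h,\nu})\bmod m\big).
$$
Distinct copies occupy distinct cells.

Choose the shifts $\tau_{h,\nu}$ independently and uniformly modulo $m$. For $t$ bits from distinct lanes, the $t\Delta$ rows are independent and uniform. They all lie in some set of $t$ rows with probability at most $m^t(t/m)^{t\Delta}\le(m2^{-\Delta})^t$. Summing over all choices of bits gives at most $\sum_{t\ge1}(Knm2^{-\Delta})^t<1$.

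Fix shifts for which this never happens. By Hall's theorem, for every address vector the $K$ requested bits have copies in distinct rows. These copies also lie in distinct columns.

**Comparisons.** Measure values and state entries in units of $2^{-p}$, so that truncation is the floor function. Let $B=(n+1)(d+1)$, and take $p=O(\log n)$ with $2^p\ge8B^2$. For an integer $\theta\in(B,2B]$, let $\iota(\theta)$ be $1/\theta$ rounded up to a multiple of $2^{-p}$. For every integer $0\le v\le2B$,
$$
\lfloor\iota(\theta)\,v\rfloor=\mathbb I[v\ge\theta].\tag{7}
$$
Indeed, $v/\theta<2$, and the rounding adds at most $1/(4B)<1/\theta$.

**Writing.** Token $j$ uses the key $(\iota(B+\rho))_{\rho\in[m]}$. Its value is $B+\rho_{h,\nu}(j)-1+s_j[h]$ in the column of copy $\nu$ of $s_j[h]$, and $0$ in all other columns. By (7), it adds
$$
\mathbb I[\rho<\rho_{h,\nu}(j)]+s_j[h]\,\mathbb I[\rho=\rho_{h,\nu}(j)]
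$$
to row $\rho$ of that column. After $n$ tokens, each cell lies in $[0,n]$ and equals a known constant plus the bit assigned to it, if there is one.

Number the columns by $c\in[d]$. The separator uses the all-ones key and the value $B+(n+1)c$ in column $c$. The cells of different columns now lie in disjoint subintervals of $(B,2B]$. Later tokens write nothing.

**Reading.** Choose copies of the requested bits in distinct rows. If a chosen cell has known part $\theta-1$, set the query coordinate of its row to $\iota(\theta)$. Set all other query coordinates to zero.

By (7), a chosen row contributes its requested bit to the column of the chosen cell, and a known constant to every other column. The chosen columns are distinct, so subtracting the known constants from the head's output recovers all $K$ bits. ∎
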